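\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\List}{\mathsf{List}}
\newcommand{\tO}{\widetilde O}

\title{\textbf{Trading Copies for Passes in Dimension Independent Shadow Tomography}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinha showed that $m$ expectation values of an unknown state can be estimated to constant error from $\tO(\sqrt m)$ copies, using a quantum memory that meets each copy once and whose size does not depend on the dimension. We ask what such a memory gains from $p$ passes over the copies. For a fixed, sufficiently small error and every $p\le m^{1/4}$, we prove that the optimal number of copies, in the worst case over all dimensions, is $m^{1/2+o(1)}/p$. In particular, $m^{1/4+o(1)}$ copies suffice with $m^{1/4}$ passes, $m^{1+o(1)}$ qubits of memory, and no gate acting on two copies. For the gapped version of the problem, the same formula holds for all $p\le\sqrt m$. Our lower bound holds for all $p$. For the general problem with $m^{1/4}<p\le m$, our upper bound is $m^{o(1)}(m/p)^{1/3}$, and a gap remains. The algorithm uses conservation of energy to protect expectation values from measurements that would otherwise destroy them. We count copies, passes and memory, and make no claim about running time.
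\end{abstract}

\section{Introduction}

Suppose that samples from an unknown distribution arrive one at a time, and we want the probabilities of $m$ events up to error $\epsilon$. It is enough to keep $m$ counters and to look once at each of $O(\log m/\epsilon^2)$ samples. The size of an individual sample plays no role, and nothing is gained by looking at it again.

The quantum version of this task is Aaronson's \emph{shadow tomography} problem \cite{Aar18}:
\begin{center}
\textit{Given Hermitian $M_1,\dots,M_m$ on $\mathbb C^d$ with $\norm{M_i}\le1$, and copies of an unknown state $\rho$,\\ estimate every shadow $f_i=\Tr[\rho M_i]$ to within $\epsilon$, with probability at least $2/3$.}
\end{center}
In the \emph{gapped} version, also considered in \cite{Aar18}, we are given thresholds $\theta_i$ and promised that for each $i$ either $f_i\ge\theta_i$ or $f_i\le\theta_i-\epsilon$. We must decide which case holds for every $i$.

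The first algorithms for the general problem used $\mathrm{poly}(\log m,\log d,1/\epsilon)$ copies \cite{Aar18,AR19,BO21}. Sinha \cite{Sin25} removed the dependence on $d$, using $O(\sqrt m\log m/\epsilon^2)$ copies. Chen, O'Donnell, Pelecanos and Wright \cite{COPW26} improved this to $O(\sqrt m/\epsilon^2)$, even for adaptively chosen observables.

Jeronimo, Huang and Liu \cite{JHL26}, and independently Grewal, Pelecanos, Spilecki, Tang and Wright \cite{GPSTW26}, then showed that $O(\log^2m/\epsilon^2)$ copies suffice. A polynomial-time algorithm appears in \cite{OM26}. These algorithms measure batches of copies jointly.

Sinha's algorithm has a further property, which it shares with the classical counters. It can be run by a quantum memory, which we call the \emph{probe}, that interacts with one copy at a time and has size independent of $d$. The copies may be in different laboratories, and each may be far too large for the probe to carry. Without a quantum probe, about $m$ copies are necessary in high dimension \cite{CCHL21}.

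Some of the implementations in \cite{Sin25} return to the copies many times in order to save memory, but they all use about $\sqrt m$ copies. Can returning to a copy also save copies, and at what rate?

We show that, over a polynomial range of parameters, another visit to an old copy is worth as much as a fresh copy, and that it is never worth more than this trade-off allows. In one \emph{pass}, the probe visits every copy once. The model is defined in Section \ref{sec-prelim}.

\begin{theorem}\label{thm-upper}
Fix $\epsilon,\eta\in(0,1)$, and let $n$ be an integer with $1\le n\le\sqrt m$. In every dimension, $O(m^\eta n)$ copies and a probe of $O(m^{1+\eta})$ qubits suffice to solve
\begin{itemize}
\item shadow tomography, in $O\left(m^\eta\left(\frac{\sqrt m}{n}+\frac m{n^3}\right)\right)$ passes;
\item gapped shadow tomography, in $O\left(m^\eta\,\frac{\sqrt m}n\right)$ passes.
\end{itemize}
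The hidden constants depend only on $\epsilon$ and $\eta$.
\end{theorem}

\begin{theorem}\label{thm-lower}
Let $\epsilon\le1/60$. For all $m,p,s$ and every sufficiently large $d$, there are $m$ observables on $\mathbb C^d$ with the following property. Any protocol for shadow tomography of them, or for its gapped version, with $n$ copies, $p$ passes and an $s$-qubit probe satisfies
\[np\ge\frac{\sqrt m}{900\,\epsilon}.\]
\end{theorem}

Let $n^*(m,p)$ be the least number of copies for which $p$ passes and some fixed probe size suffice in all dimensions and for all observables.

\begin{corollary}\label{cor}
Fix $\epsilon\le1/60$. For $1\le p\le m^{1/4}$,
\[n^*(m,p)=m^{1/2+o(1)}/p.\]
For the gapped problem the same formula holds for $1\le p\le\sqrt m$. For the general problem and $m^{1/4}\le p\le m$, we have $n^*(m,p)\le m^{o(1)}(m/p)^{1/3}$.
\end{corollary}

So although $\sqrt m$ is not the sample complexity of shadow tomography, it is the number of times that a dimension independent memory has to touch the copies. We do not determine $n^*(m,p)$ for the general problem when $m^{1/4}<p<m$, and we do not optimize the dependence of our algorithm on $\epsilon$.

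The main new ingredient is a way to enforce what Sinha calls \emph{gentleness in shadows}. In \cite{Sin25} the shadows survive because the measurement is weak. Our measurements are much stronger, but during them we apply a field built from a random sample of the observables. Conservation of energy protects the sampled observables on average. An observable outside the sample is protected too, since adding it to the sample would hardly change the dynamics.

\paragraph{Other related works:}
Trade-offs between copies and quantum memory, with each copy seen once, are studied in \cite{CCHL21,CGY24}. Huggins et al.\ \cite{Hug22} estimate $m$ expectations with $\tO(\sqrt m/\epsilon)$ uses of a state preparation circuit and its inverse, which we do not have. We borrow several standard ideas: distributed Grover search \cite{BCW98}, Zeno protection by a strong field \cite{FP02}, spectral amplification \cite{SB13,ZS24}, generalization from stability \cite{BE02} and from compression \cite{LW86}, boosting with logistic weights \cite{BS07}, and recursion on a random sample of constraints \cite{Cla95}. The lower bound combines a hybrid argument \cite{BBBV97} with the fact that large random matrices look free when tested against small ones \cite{JP95,HT05}.

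\section{Preliminaries}\label{sec-prelim}

\paragraph{The probe model.}
Each copy of $\rho$ sits at its own \emph{site}, which may have a private workspace. The sites are initially unentangled with each other and with the probe. In a pass the probe visits the sites in a fixed order. A visit is an arbitrary quantum instrument, with finitely many outcomes, on the probe and that site. It may depend on the observables and on all earlier outcomes. Classical memory and computation are free. The read-once circuit of \cite{Sin25} is a one-pass protocol in this model.

\paragraph{Perturbation bounds.}
All operator norms are spectral norms, and an \emph{observable} is a Hermitian operator of norm at most $1$. For Hermitian $H,V$ and a vector $\psi$, Duhamel's formula gives
\begin{align}
\norm{e^{-\ii t(H+V)}\psi-e^{-\ii tH}\psi}&\le\int_0^t\norm{Ve^{-\ii uH}\psi}du,\label{eq-duhamel}\\
\norm{e^{\ii H}e^{-\ii(H+V)}-I+\ii\int_0^1e^{\ii tH}Ve^{-\ii tH}dt}&\le\tfrac12\norm V^2.\label{eq-dyson}
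\end{align}
Likewise, for an observable $A$ and $0\le t\le1$, the function $\chi(x)=\Tr[\rho\, e^{\ii t(H+xV)}Ae^{-\ii t(H+xV)}]$ satisfies
\begin{equation}\label{eq-deriv}
|\chi'|\le2\norm V,\qquad|\chi''|\le4\norm V^2 .
\end{equation}

\paragraph{Tail bounds.}
If $Z$ is a sum of independent Bernoulli variables, then $\E e^Z\le e^{2\E Z}$, and so
\begin{equation}\label{eq-chernoff}
\Pr[Z\ge2\E Z+D]\le e^{-D}.
\end{equation}

\begin{lemma}[Hoeffding {\cite[Section 5]{Hoe63}}]\label{lem-hoeffding}
Take $N$ i.i.d.\ samples and a symmetric function of $\ell$ arguments with values in $[-b,b]$. Let $U$ be the average of the function over all $\ell$-subsets of the samples. Then $\Pr[|U-\E U|\ge x]\le2\exp(-\lfloor N/\ell\rfloor x^2/2b^2)$.
\end{lemma}

The last tool is a simple form of spectral amplification \cite{SB13,ZS24}.

\begin{lemma}\label{lem-sim}
Let $H=\sum_{l=1}^Jw_l\Pi_l$, where the $\Pi_l$ are projectors and $0<w_l\le1$. Let $E\ge1$ and $0<\zeta<1$. There is a circuit that maps each unit vector $\psi$ to within
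\[\zeta+2\sqrt{\langle\psi|H|\psi\rangle/E}\]
of $e^{-\ii H}\psi$, with its ancillas restored. It makes $O(\sqrt{JE}/\zeta^3)$ controlled uses of $\sum_l\ketbra ll\otimes(I-2\Pi_l)$. Its other gates act only on $O(\log(2JE/\zeta))$ ancilla qubits.
\end{lemma}

\begin{proof}
Let $W=\sum_lw_l$ and $\ket u=\sum_l\sqrt{w_l/W}\ket l$. Let $\xi$ be an eigenvector of $H$ with eigenvalue $\lambda$. The given reflection and the reflection about $\ket u$ preserve a space of dimension at most two containing $\ket u\xi$. On it they act as a Grover iteration with success probability $\lambda/W$. Orthogonal eigenvectors give orthogonal spaces.

By \cite[Theorem 12]{BHMT02}, for any integer $j\ge2$, amplitude estimation with $Q$ iterations returns $\tilde\lambda$ with
\[|\tilde\lambda-\lambda|\le2\pi j\sqrt{\lambda W}/Q+\pi^2j^2W/Q^2,\]
except with probability $1/(2j-2)$. Run it coherently, multiply by $e^{-\ii\tilde\lambda}$, and uncompute. With $j=\Theta(\zeta^{-2})$ and $Q=\Theta(j\sqrt{JE}/\zeta)$, the error is at most $\zeta$ on eigenvalues $\lambda\le E$. The remaining part of $\psi$ has squared norm at most $\langle\psi|H|\psi\rangle/E$.
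\end{proof}

\section{The Algorithm}

Throughout this section $F=m^{\eta/101}$, the integer $n\le\sqrt m$ is fixed, and $m$ is sufficiently large. The notation $\tO$ hides powers of $\log m$. We first solve a sparse version of the problem. Given thresholds $\theta_i$, write
\[\Lambda(x)=\{i:f_i\ge\theta_i-x\}.\]

\begin{definition}
In the problem $\List(k,r)$ we are given at most $m$ observables and their thresholds, with the promise that $|\Lambda(r)|\le k$. We must output a set $S$ with $\Lambda(0)\subseteq S\subseteq\Lambda(r)$.
\end{definition}

By adding zero observables with large thresholds, we may assume that there are exactly $m$ observables.

\begin{proposition}\label{prop-list}
Let $k\le m/F^5$ and $(\log m)^{-C}\le r\le1$ for a constant $C$. Then $\List(k,r)$ can be solved with failure probability $\tO(1/F)$, using
\[\tO(F^{100}n)\text{ copies},\qquad\tO\left(F^{100}\,\frac{\sqrt m+k}n\right)\text{ passes},\qquad\tO(F^{100}m)\text{ probe qubits}.\]
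The hidden factors depend only on $m$, $\eta$ and $C$.
\end{proposition}

\subsection{Main Idea}

This subsection is informal. Sinha's measurement reads about $\nu^2$ observables from $\nu$ copies in one pass. A Grover search over groups of this size finds one element of $\Lambda(0)$ in about $\sqrt m/\nu$ passes. If we want $k$ elements, two things go wrong: the search takes $\sqrt k$ times longer, and each element that we find damages the copies.

For the first problem, we apply a field of $K$ observables, called a \emph{shield}, during the measurement. It lets us read $K\nu^2$ observables at once. With $K$ close to $k$, this cancels the factor $\sqrt k$. One shield protects only one weighted average of the shadows, so we combine shields by boosting.

For the second problem, we run the search as a Hamiltonian evolution and add penalty terms, called \emph{guards}. The guards check a random sample of groups whose answers we already know. Few guards can be violated at low energy, and it follows that few of the other groups are damaged.

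To build the shields and the guards we need to solve instances of $\List$ with $k/F$ in place of $k$. This gives a recursion of constant depth.

\subsection{Estimation for one list of observables}

In this and the next three subsections, fix $\gamma$ with $(\log m)^{-O(1)}\le\gamma\le1/50$, and integers $K\ge0$ and $\nu,c\ge1$ with
\begin{equation}\label{eq-capacity}
c\le\max(K,1)\,\nu^2,\qquad c\le m.
\end{equation}
A \emph{shield} is a tuple $h=(A_1,\dots,A_K)$ of elements of $\{0,\pm M_1,\dots,\pm M_m\}$. For a list of indices $(i_1,\dots,i_c)$ and signs $\sigma\in\{\pm1\}^c$, put
\[H_\sigma=\gamma\sum_{l=1}^KA_l+\frac\gamma\nu\sum_{j=1}^c\sigma_jM_{i_j}.\]
The probe holds $c$ \emph{pointer} qubits in the state $\ket+^{\otimes c}$, and we label their basis states $\ket0,\ket1$ by $+1,-1$. At each of $\nu$ sites we apply $\sum_\sigma\ketbra\sigma\sigma\otimes e^{-\ii H_\sigma}$. We then measure Pauli $Y$ on every pointer. Let $y_j$ be the $j$th outcome divided by $2\gamma$.

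\begin{lemma}\label{lem-read}
Let $H_0$ be $H_\sigma$ with the term of $\sigma_j$ removed. Then
\[\left|\E y_j-\E_\sigma\int_0^1\Tr[\rho\,e^{\ii tH_0}M_{i_j}e^{-\ii tH_0}]\,dt\right|\le3\gamma .\]
\end{lemma}

\begin{proof}
As in \cite{Sin25}, we may trace out the other pointers in the basis that controls the unitary. So fix their signs. Write $M=M_{i_j}$ and $H_\pm=H_0\pm\gamma M/\nu$, and let $\phi$ be the integral in the statement. The mean of $Y$ is the imaginary part of $\Tr[\rho\,e^{\ii H_+}e^{-\ii H_-}]^\nu$. We have
\[e^{\ii H_+}e^{-\ii H_-}=I+\frac{2\ii\gamma}\nu\int_0^1e^{\ii tH_+}Me^{-\ii tH_-}dt.\]
Replacing $H_\pm$ by $H_0$ changes the integral by at most $\gamma$. Thus the trace is $1+w/\nu$, where $|w|\le2\gamma$ and $|w-2\ii\gamma\phi|\le2\gamma^2$. Since $|(1+w/\nu)^\nu-1-w|\le|w|^2$, the mean of $Y$ is within $6\gamma^2$ of $2\gamma\phi$.
\end{proof}

\subsection{The perturbation of the shadows}

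Let $H_0=\gamma\sum_lA_l+V$, where $V=\frac\gamma\nu\sum_{j=1}^{c-1}\sigma_jM_{i_j}$ has independent uniform indices and signs. For an observable $A$, define
\[A^h=\E_V\int_0^1e^{\ii tH_0}Ae^{-\ii tH_0}dt,\qquad e_h(A)=\Tr[\rho(A^h-A)].\]
The operator $A^h$ is an observable that we know, and the \emph{bias} $e_h(A)$ lies in $[-2,2]$.

\begin{lemma}\label{lem-shield}
If $K=0$, then $|e_h(A)|\le2\gamma^2$ for every observable $A$. If $K\ge1$ and $A,A_1,\dots,A_K$ are i.i.d.\ from any distribution on $\{0,\pm M_1,\dots,\pm M_m\}$, then $|\E e_h(A)|\le6\gamma$.
\end{lemma}

\begin{proof}
Fix $t\le1$ and write $\langle B\rangle_t=\Tr[\rho\,e^{\ii tH_0}Be^{-\ii tH_0}]$.

If $K=0$, add the terms of $V$ one at a time. Averaging over the new sign removes the first-order change. By \eqref{eq-deriv}, each term therefore changes $\E\langle A\rangle_t$ by at most $2\gamma^2/\nu^2$. There are fewer than $\nu^2$ terms.

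Now let $K\ge1$. By \eqref{eq-deriv}, flipping $\sigma_j$ changes $\langle M_{i_j}\rangle_t$ by at most $4\gamma/\nu$. So $|\E\,\sigma_j\langle M_{i_j}\rangle_t|\le2\gamma/\nu$, and
\[|\E\langle V\rangle_t|\le2c\gamma^2/\nu^2\le2K\gamma^2.\]
The energy $\langle H_0\rangle_t$ is constant in $t$, and $\E\langle V\rangle_0=0$. By symmetry among the $A_l$,
\[\gamma K\,\bigl|\E\langle A_1\rangle_t-\E\langle A_1\rangle_0\bigr|\le2K\gamma^2.\]
Finally, replace $A_1$ inside $H_0$ by an independent copy. This changes $H_0$ by at most $2\gamma$, and hence changes $\langle A_1\rangle_t$ by at most $4\gamma$. After the replacement, $A_1$ is independent of the shield, as $A$ is. So $|\E\langle A\rangle_t-\E\langle A\rangle_0|\le6\gamma$.
\end{proof}

\subsection{Training the shields}

Lemma \ref{lem-shield} controls one average of the biases. We now control all of them, apart from a small known set.

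\begin{lemma}\label{lem-train}
Let $T=\lceil\gamma^{-2}\ln(2m)\rceil$. Using $O(T)$ calls to $\List(KF,1/2T)$, we can find a distribution $\mathcal P$ on shields and a set $X\subseteq[m]$ such that
\[|X|\le KF/2\qquad\text{and}\qquad\bigl|\E_{h\sim\mathcal P}\,e_h(M_i)\bigr|\le46\gamma\quad\text{for all }i\notin X.\]
Apart from errors of the calls, the failure probability is $O(T/m)$.
\end{lemma}

\begin{proof}
For $K=0$ take $X=\emptyset$. Otherwise, let $A$ range over the $2m$ signed observables. In round $u=1,\dots,T$ we choose a distribution $\mathcal P_u$ on shields. Put $e_u(A)=\E_{h\sim\mathcal P_u}e_h(A)$ and
\[x_u(A)=-\ln(2m)+\gamma\sum_{u'\le u}\bigl(e_{u'}(A)-45\gamma\bigr),\qquad\Phi_u=\sum_A\ln\bigl(1+e^{x_u(A)}\bigr).\]
Then $\Phi_0\le1$. Up to a known shift, $x_u(A)$ is $2T\gamma$ times the shadow of the known observable $\frac1{2T}\sum_{u'\le u}\E_{h\sim\mathcal P_{u'}}(A^h-A)$. So $\List$ with gap $1/2T$ compares the numbers $x_u(A)$ to thresholds with gap $\gamma$. We use one call for each sign.

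\emph{One round.} Draw independent $\ell_A$ with $\Pr[\ell_A\le x]=1/(1+e^{-x})$, and put
\[S^-=\{A:x_{u-1}(A)\ge\ell_A\},\qquad S^+=\{A:x_{u-1}(A)\ge\ell_A-\gamma\}.\]
Use $\List$ to find $S$ with $S^-\subseteq S\subseteq S^+$. Let $\mathcal P_u$ consist of $K$ independent uniform draws from $S$, or of the zero shield if $S$ is empty.

Let $w_A=\Pr[A\in S^-]$ and $W=\sum_Aw_A$, so that $W\le\Phi_{u-1}$. Put $D=K\ln(2m+1)+\ln m$. Since $\Pr[A\in S^+]\le e^\gamma w_A$, inequality \eqref{eq-chernoff} gives
\begin{equation}\label{eq-sizes}
|S^+|\le4W+D,\qquad|S^+\setminus S^-|\le4\gamma W+D,
\end{equation}
except with probability $2/m$. For each fixed shield $h$, independence gives
\[\E\exp\Bigl(-\gamma\sum_{A\in S^-}e_h(A)\Bigr)\le\exp\Bigl(-\gamma\sum_Aw_Ae_h(A)+4\gamma^2W\Bigr).\]
There are $(2m+1)^K$ shields. So, except with probability $1/m$, all of them satisfy
\begin{equation}\label{eq-uniform}
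\sum_Aw_Ae_h(A)\le\sum_{A\in S^-}e_h(A)+4\gamma W+D/\gamma .
\end{equation}
Lemma \ref{lem-shield} gives $\sum_{A\in S}e_u(A)\le6\gamma|S|$. Averaging \eqref{eq-uniform} over $\mathcal P_u$ and using \eqref{eq-sizes}, we get
\[\sum_Aw_Ae_u(A)\le6\gamma(4W+D)+2(4\gamma W+D)+4\gamma W+D/\gamma\le36\gamma W+2D/\gamma.\]
Each $x_{u-1}(A)$ changes by some $z$ with $|z|\le3\gamma$. Its term of the potential changes by $\ln(1+w_A(e^z-1))\le w_A(z+z^2)$. Therefore
\[\Phi_u-\Phi_{u-1}\le\gamma\sum_Aw_Ae_u(A)-36\gamma^2W\le2D.\]
By induction $\Phi_u\le1+2DT=\tO(K)$. So \eqref{eq-sizes} ensures the promise $|S^+|\le KF$ in every round.

\emph{The output.} Let $\mathcal P$ be the average of the $\mathcal P_u$. At most $2\Phi_T\le KF/2$ signed observables have $x_T(A)\ge-\gamma$. Two more calls list all those with $x_T(A)\ge0$, and we let $X$ be the set of listed indices. For $i\notin X$, both $x_T(M_i)$ and $x_T(-M_i)$ are negative. This gives the bound $45\gamma+\ln(2m)/(\gamma T)\le46\gamma$.
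\end{proof}

\subsection{Panels}

Fix $\mathcal P$ and $X$ as in Lemma \ref{lem-train}, and let $R=\lceil100\gamma^{-4}\ln m\rceil$. A random \emph{panel} consists of:
\begin{itemize}
\item $cR$ \emph{slots}, each holding an independent uniform index in $[m]$;
\item $R$ independent uniform partitions of the slots into $R$ lists of length $c$;
\item an independent shield from $\mathcal P$ for each of these $R^2$ lists.
\end{itemize}
A \emph{batch} consists of $R^2\nu$ sites and $R^2c$ pointers. To read a panel, we measure each list on its own part of a batch. The \emph{reading} of a slot is the average of its $R$ outcomes $y_j$.

\begin{lemma}\label{lem-panel}
Read a random panel on a fresh batch. Except with probability $m^{-100}$, every slot whose index $i$ is outside $X$ has a reading within $51\gamma$ of $f_i$.
\end{lemma}

\begin{proof}
Fix a slot and its index $i\notin X$. Given the other indices, its $R$ outcomes are i.i.d.\ and bounded by $1/2\gamma$. By Lemma \ref{lem-read}, their mean is within $3\gamma$ of an average $U$, over all $(c-1)$-subsets of the other $cR-1$ slots, of a symmetric function with values in $[-1,1]$. Moreover $\E U=\E_{h\sim\mathcal P}\Tr[\rho M_i^h]$, which is within $46\gamma$ of $f_i$.

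By Lemma \ref{lem-hoeffding}, $|U-\E U|\le\gamma$ except with probability $2e^{-R\gamma^2/2}$. (If $c=1$, then $U$ is constant.) By the same lemma, the reading is within $\gamma$ of its conditional mean except with probability $2e^{-2R\gamma^4}$. A union bound over the at most $m^2$ slots finishes the proof.
\end{proof}

Let $U_a$ be the unitary that reads panel $a$, before the pointers are measured. To an event $\mathcal E$ about the readings we associate the projector $U_a^\dagger\mathbf 1_{\mathcal E}U_a$ on the batch. Projectors belonging to the same panel commute. Both $U_a$ and $U_a^\dagger$ take one pass, because the gates at different sites commute. This remains true if a probe register selects $a$, in superposition, from a known collection of panels. So measuring such a projector, or applying a controlled reflection about it, takes two passes.

\subsection{The algorithm for $\List(k,r)$}\label{sec-alg}

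Let $1\le k\le m/F^5$. Set
\[\gamma=r/400,\qquad\kappa=F^{-2},\qquad K=\lfloor k/F^2\rfloor,\qquad n_0=\min(n,k),\qquad\nu=\lceil n/k\rceil,\]
\[c=\min\left\{\max(K,1)\nu^2,\ \left\lfloor\frac{\kappa^2m}{kR}\right\rfloor\right\},\qquad q=\left\lfloor\frac{\kappa^2m}{n_0cR}\right\rfloor,\qquad\mu=\frac{kcR}m,\qquad\alpha=\frac{qcR}m .\]
Then $c,q\ge1$, condition \eqref{eq-capacity} holds, and
\begin{equation}\label{eq-params}
n\le n_0\nu\le2n,\qquad\frac1m\le\mu\le\kappa^2,\qquad\frac{\kappa^2}{2n_0}\le\alpha\le\frac{\kappa^2}{n_0},\qquad q\mu=\alpha k.
\end{equation}
Call a slot \emph{live} if its index lies in $\Lambda(r)$. A random panel has at most $\mu$ live slots in expectation. A given index occurs $\alpha$ times in expectation among $q$ random panels.

The \emph{pattern} of a panel is the set of slots whose index $i$ is outside $X$ and whose reading is at least $\theta_i-r/2$. Let $\Pi_{b,j}$ be the projector for the event that the pattern of panel $b$ is exactly $\{j\}$. To search $b$, we give it a \emph{record} register in the probe. This register starts in $\ket0$ and has one further basis state $\ket j$ for each slot. Define the projector
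\[D_b=\sum_j\Pi_{b,j}\otimes\tfrac12\bigl(\ket0+\ket j\bigr)\bigl(\langle0|+\langle j|\bigr).\]

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Obtain $\mathcal P$ and $X$ from Lemma \ref{lem-train}.

\item Draw a \emph{pool} of $N=q+\lceil q/\kappa\rceil$ independent panels. Let $\mathcal I$ be the set of their indices. With two calls to $\List(k/F,r/12)$, find subsets of $\mathcal I$ such that
\[\Lambda(r/4)\cap\mathcal I\subseteq S_{\rm in}\subseteq\Lambda(r/3),\qquad\Lambda(2r/3)\cap\mathcal I\subseteq S_{\rm out}\subseteq\Lambda(3r/4).\]
For $a$ in the pool, let $G_a$ be the projector for the following event: the pattern of $a$ omits a slot with index in $S_{\rm in}\setminus X$, or includes a slot with index outside $S_{\rm out}$.

\item Perform $g=\lceil64\ln m/(\kappa^2\alpha)\rceil$ independent \emph{runs} in parallel, each on its own batch. A run proceeds as follows.
\begin{enumerate}
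\item Put the pool in a uniformly random order $a_1,\dots,a_N$. The first $q$ panels are the \emph{guards}. Draw $q$ fresh panels $b_1,\dots,b_q$, the \emph{targets}.
\item Apply $e^{-\ii H}$, where
\[H=\sum_{l=1}^qG_{a_l}+\kappa\sum_{l=1}^qD_{b_l}.\]
Use Lemma \ref{lem-sim} with $\zeta=\kappa^{11}$ and $E=k/(n_0\zeta^2)$.
\item Measure the records. Each nonzero record \emph{reports} the index in the slot that it names. Discard the run if it makes more than $\kappa^{-8}\alpha k$ reports.
\end{enumerate}
Let $S_0$ be the set of indices reported in the runs that were kept.

\item Call $\List(k/F,r/4)$ on the indices outside $S_0$, and let $S_1$ be the output. Call $\List(k/F,r/5)$ on the indices in $S_0$, with observables $-M_i$ and thresholds $r-\theta_i$, and let $S_2$ be the output. Return $S_1\cup(S_0\setminus S_2)$.
\end{enumerate}

In the analysis we condition on the success of step 1. The expected number of live slots in the pool is at most $N\mu\le3\kappa k$. So the promises in step 2 hold except with probability $3/F$. If step 2 fails, we replace its outputs, for the analysis only, by $\Lambda(r/4)\cap\mathcal I$ and $\Lambda(2r/3)\cap\mathcal I$. The inclusions in step 2 then always hold, and we have not conditioned on the pool.

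\subsection{Bounding the damage to a batch}

Consider one run. Let $\psi$ be a purification of the initial state of its batch and records. Since $51\gamma<r/6$, the event defining $G_a$ requires an inaccurate reading. A nonempty pattern requires either an inaccurate reading or a live slot. So Lemma \ref{lem-panel} gives
\begin{equation}\label{eq-energy}
\E\langle\psi|G_{a_l}|\psi\rangle\le m^{-100},\qquad\E\langle\psi|D_{b_l}|\psi\rangle\le\mu+m^{-100}.
\end{equation}

For any panel $a$, let $G_a^*$ be the projector for the event that its pattern is \emph{faulty}: it omits a slot with index in $\Lambda(r/4)\setminus X$, or includes a slot with index outside $\Lambda(3r/4)$. For panels in the pool, $G_a^*\le G_a$.

Fix a target $b_l$ and remove its term from the Hamiltonian. Put
\[H'=H-\kappa D_{b_l},\qquad\psi'_t=e^{-\ii tH'}\psi,\qquad v(a)=\int_0^1\norm{G_a^*\psi_t'}^2dt,\qquad v_l=v(b_l).\]

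\begin{lemma}\label{lem-guard}
$\E v_l\le20\kappa\mu$.
\end{lemma}

\begin{proof}
We first bound $v$ on a pool panel that is not a guard. Let $a=a_{q+1}$, $H''=H'+G_a$ and $\psi_t''=e^{-\ii tH''}\psi$. All terms of $H''$ are positive, and $a_1,\dots,a_{q+1}$ are exchangeable. By conservation of energy and \eqref{eq-energy},
\[\E\norm{G_a\psi''_t}^2\le\frac{\E\langle\psi|H''|\psi\rangle}{q+1}\le2\kappa\mu\qquad\text{for all }t.\]
By \eqref{eq-duhamel}, for $t\le1$,
\[\norm{G_a\psi'_t}\le\norm{G_a\psi''_t}+\int_0^1\norm{G_a\psi''_u}du.\]
So $\E v(a_{q+1})\le8\kappa\mu$. By symmetry the same holds for every $a_j$ with $j>q$.

It remains to pass from the pool to a fresh panel. This needs an argument, because $S_{\rm in}$ and $S_{\rm out}$ may depend on the whole pool. Condition on the guard panels and on the other targets. The panels $a_{q+1},\dots,a_N$ are still i.i.d. Let $Y$ be the number of live slots in the guards. Since $S_{\rm in}\subseteq S_{\rm out}\subseteq\Lambda(r)$, there are at most $3^Y$ possibilities for $H'$, and hence for the function $v$.

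For each fixed possibility, let $\bar v$ be the mean of $v$ on a fresh panel. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[\E\exp\sum_{j>q}\bigl(\bar v/2-v(a_j)\bigr)\le1.\]
By Jensen's inequality, the maximum of the exponent over all the possibilities has expectation at most $Y\ln3$. Now remove the conditioning, and use $\E Y\le q\mu$ and $N-q\ge q/\kappa$. For the function $v$ that actually occurs,
\[\E\bar v\le2\cdot8\kappa\mu+\frac{2q\mu\ln3}{N-q}\le20\kappa\mu.\]
The panel $b_l$ is independent of $H'$, so $\E v_l=\E\bar v$.
\end{proof}

An \emph{ideal} run applies $e^{-\ii H}$ exactly and is never discarded. Call a report \emph{false} if its index lies outside $\Lambda(3r/4)$.

\begin{lemma}\label{lem-report}
Fix the Hamiltonian of an ideal run.
\begin{enumerate}
\item Target $b_l$ makes a false report with probability at most $\kappa^2v_l+\kappa^4$. If it has no live slot, this probability is at most $\kappa^2v_l$.
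\item Suppose that $b_l$ has exactly one live slot, and that its index lies in $\Lambda(r/4)\setminus X$. Then $b_l$ reports this index with probability at least $\kappa^2(1/16-v_l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=b_l$. The operator $H'$ does not act on the record of $b$, so we may compute the distribution of this record from $e^{\ii H'}e^{-\ii H}\psi$. By \eqref{eq-dyson}, the part of this vector with a nonzero record is within $\kappa^2/2$ of
\begin{equation}\label{eq-first}
-\frac{\ii\kappa}2\sum_j\ket j\otimes\int_0^1e^{\ii tH'}\Pi_{b,j}\psi'_t\,dt,
\end{equation}
where we have separated the record from $\psi'_t$.

The sum of $\Pi_{b,j}$ over slots that would give a false report is at most $G_b^*$. So the corresponding part of \eqref{eq-first} has norm at most $\kappa\sqrt{v_l}/2$, which gives the first bound. If $b$ has no live slot, then $D_b\le G_b^*$. In this case \eqref{eq-duhamel} gives $\norm{e^{-\ii H}\psi-\psi_1'}\le\kappa\sqrt{v_l}$, and the record in $\psi'_1$ is zero.

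For the second claim, let $j$ be the live slot. Then $\Pi_{b,j}=I-G_b^*$, so the $j$th integral in \eqref{eq-first} has norm at least $1-\sqrt{v_l}$. The amplitude of the report is at least $\frac\kappa2(1-\sqrt{v_l}-\kappa)$. This is at least $\kappa/4$ when $v_l\le1/16$. For larger $v_l$ there is nothing to prove.
\end{proof}

\begin{lemma}\label{lem-sweep}
The sets $S_0\setminus\Lambda(3r/4)$ and $\Lambda(r/4)\setminus(S_0\cup X)$ both have expected size $O(\kappa k\log m)$.
\end{lemma}

\begin{proof}
Let $Z$ be the number of live slots among the targets of a run. By \eqref{eq-params}, $\E Z\le\alpha k$ and $\E Z^2\le\alpha k+(\alpha k)^2=O((\alpha k/\kappa)^2)$.

\emph{False reports.} By Lemmas \ref{lem-guard} and \ref{lem-report}, an ideal run makes $O(\kappa^3\alpha k)$ false reports in expectation. It makes at most $Z$ other reports. So it exceeds the limit $\kappa^{-8}\alpha k$ with probability $O(\kappa^8)$.

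By \eqref{eq-energy}, $\E\langle\psi|H|\psi\rangle\le k/n_0$. Lemma \ref{lem-sim} then lets us couple the real and ideal records so that they differ with probability at most $3\zeta$. The expected number of false reports kept from a real run is therefore at most
\[O(\kappa^3\alpha k)+3\zeta\kappa^{-8}\alpha k=O(\kappa^3\alpha k).\]
Multiplying by $g$ proves the first bound.

\emph{Missed indices.} Condition on the outcome of step 2, so that the runs are i.i.d. For $i\in\Lambda(r/4)\setminus X$, let $p_i$ be the conditional probability that a real run reports $i$ and is kept.

Let $\mathcal O_{i,l}$ be the event that $i$ occupies the only live slot of $b_l$ and occurs in no other target. For fixed $i$ these events are disjoint, and their probabilities sum to at least $\alpha(1-\mu-\alpha)\ge\alpha/2$. Let $\mathcal B$ be the event that the coupling fails or the ideal run exceeds the limit. Put $p_*=\kappa^2\alpha/32$. By Lemma \ref{lem-report}, with conditional expectations throughout,
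\[p_i\ge p_*-\kappa^2\sum_l\E[v_l\mathbf 1_{\mathcal O_{i,l}}]-\Pr[\mathcal B\text{ holds and }i\text{ occurs in a target}].\]
For fixed $l$, the events $\mathcal O_{i,l}$ are also disjoint. Sum over $i$ and remove the conditioning. Since $\Pr[\mathcal B]=O(\kappa^8)$, Lemma \ref{lem-guard} and Cauchy--Schwarz give
\[\E\sum_i\max(p_*-p_i,0)\le20\kappa^3q\mu+\E[Z\mathbf 1_{\mathcal B}]=O(\kappa^3\alpha k).\]
So the expected number of indices with $p_i<p_*/2$ is $O(\kappa k)$. Every other index is missed by all runs with probability at most $e^{-gp_*/2}\le1/m$.
\end{proof}

\subsection{Combining everything together}

\begin{proof}[Proof of Proposition \ref{prop-list}]
We use induction on the least $j\ge0$ with $k<F^j$, for all constants $C$ at once. If $k<1$, return the empty set. Otherwise use Algorithm 1. It makes $\tO(1)$ recursive calls, each on fresh copies, with parameter at most $k/F$ and gap $(\log m)^{-O(1)}$. The depth of the recursion is $O(1/\eta)$, so there are $\tO(1)$ calls in total. It suffices to bound the failure probability and the cost of one call, excluding its subcalls.

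\emph{Correctness.} By Lemma \ref{lem-sweep} and Markov's inequality, both sets in that lemma have size at most $k/2F$, except with probability $\tO(1/F)$. Also $|X|\le k/2F$. So both promises in step 4 hold. The set $S_1$ contains $\Lambda(0)\setminus S_0$ and lies in $\Lambda(r)$. The set $S_2$ contains $S_0\setminus\Lambda(r)$ and avoids $\Lambda(0)$. Hence the output is valid.

\emph{Copies and probe.} There are $g=\tO(F^8n_0)$ runs, each using $R^2\nu$ copies. This is $\tO(F^8n)$ copies in all. Each run uses $\tO(c+q)$ probe qubits. Since $n_0c\le m$ and $n_0q\le m$, the total is $\tO(F^8m)$.

\emph{Passes.} The runs use disjoint registers and share their passes. Each reflection in Lemma \ref{lem-sim} takes two passes. So the number of passes is
\[O\left(\zeta^{-4}\sqrt{qk/n_0}\right)=O\left(F^{88}\,\frac{\sqrt{mk/c}}{n_0}\right).\]
Our choice of $c$ satisfies $c\ge\min\{k\nu^2/2F^2,\ m/(2kF^4R)\}$. Therefore
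\[\frac{\sqrt{mk/c}}{n_0}=\tO\left(F^2\left(\frac{\sqrt m}{n_0\nu}+\frac k{n_0}\right)\right)=\tO\left(F^2\,\frac{\sqrt m+k}n\right).\]
The last step uses $k/n_0=\max(1,k/n)$ and $n\le\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Let $\gamma=\epsilon/400$. For the general problem, take
\[K=\left\lfloor\frac m{n^2F^6}\right\rfloor,\qquad\nu=\lceil2nF^3\rceil,\qquad c=m.\]
These satisfy \eqref{eq-capacity}. Train the shields by Lemma \ref{lem-train}, and read one panel. With probability $1-o(1)$, every index occurs in it, and Lemma \ref{lem-panel} gives accurate estimates for all $i\notin X$. For the indices in $X$, call $\List(KF,\epsilon/2)$ at each threshold in a grid of spacing $\epsilon/2$. The promise holds because $|X|\le KF$.

Every call has parameter $KF\le m/(n^2F^5)$. By Proposition \ref{prop-list}, we use $\tO(F^{100}n)$ copies, $\tO(F^{100}(\sqrt m/n+m/n^3))$ passes and $\tO(F^{100}m)$ probe qubits.

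For the gapped problem, take $K=\lceil\sqrt m\rceil$, $\nu=n$ and $c=\lfloor n\sqrt m\rfloor$. Train the shields, and decide the indices in $X$ by one call to $\List(KF,\epsilon/2)$. Then draw $\lceil m/c\rceil=O(\sqrt m/n)$ panels. They cover all indices with probability $1-o(1)$.

On a single batch, measure the patterns of these panels one after another, with thresholds $\theta_i-\epsilon/2$. By the promise, each panel $a$ has one correct pattern. Let $P_a$ be its projector. Lemma \ref{lem-panel} gives $\E\norm{(I-P_a)\psi}\le m^{-50}$. Since
\[\norm{\psi-\prod_aP_a\psi}\le\sum_a\norm{(I-P_a)\psi},\]
all the patterns are correct with probability $1-o(1)$. The total number of passes is $\tO(F^{101}\sqrt m/n)$, and the bounds on copies and probe size are as before.

All the overheads are $\tO(m^\eta)$. Running the construction with $\eta/2$ in place of $\eta$ gives the theorem.
\end{proof}

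\subsection{Other properties}

\paragraph{Operations at the sites:} The sites need no workspace. They only apply unitaries controlled by the probe, and only the probe is measured.

\paragraph{Correcting a guess:} For $k\le\sqrt m$, Proposition \ref{prop-list} uses $O(m^\eta\sqrt m/n)$ passes for every $n\le\sqrt m$. The instance in Section \ref{sec-lower} has $k=1$. So, at a small constant gap, listing $\sqrt m$ violated guesses costs about as much as detecting one.

\paragraph{The term $m/n^3$:} Every live slot in a target adds energy to the run, and we pay for that energy in passes. This produces the term $k/n$ in Proposition \ref{prop-list}, and the general problem needs $k\approx m/n^2$. We do not know whether this cost is necessary.

\section{The Lower Bound}\label{sec-lower}

Fix $m,p,s$. Put $D=4^{sp}$ and $\beta=30\epsilon\le1/2$, and write $\tau=\frac1d\Tr$.

\subsection{The hard instance}

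Let $\ell_1,\dots,\ell_m$ be the creation operators on the full Fock space over $\mathbb C^m$. They satisfy $\ell_i^\dagger\ell_j=\delta_{ij}I$. Put $\mathsf s_i=\ell_i+\ell_i^\dagger$.

Let $\Gamma_1,\dots,\Gamma_m$ be independent $d\times d$ GUE matrices with $\E\tau(\Gamma_i^2)=1$. Haagerup and Thorbj\o rnsen \cite{HT05} proved that, for fixed Hermitian matrices $X_i$, almost surely
\[\limsup_{d\to\infty}\norm{\sum_iX_i\otimes\Gamma_i}\le\norm{\sum_iX_i\otimes\mathsf s_i}.\]
The right side is at most $2\norm{\sum_iX_i^2}^{1/2}$. Also $\tau(\Gamma_i)\to0$ and $\tau(\Gamma_i\Gamma_j)\to\delta_{ij}$.

Set $M_i=(\Gamma_i-\tau(\Gamma_i)I)/3$, and apply these facts on a finite net of tuples $(X_i)$. For every large $d$ we obtain traceless observables with $\tau(M_i^2)\ge1/10$, with $|\tau(M_iM_j)|\le1/30$ for $i\ne j$, and with
\begin{equation}\label{eq-free}
\norm{\sum_iX_i\otimes M_i}\le\norm{\sum_iX_i^2}^{1/2}\qquad\text{for all Hermitian $D\times D$ matrices }X_i.
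\end{equation}
The transposes $M_i^{\mathsf T}$ also satisfy \eqref{eq-free}.

Let $\rho_0=I/d$ and $\rho_i=(I+\beta M_i)/d$. All shadows of $\rho_0$ vanish. The $i$th shadow of $\rho_i$ is at least $3\epsilon$, and its other shadows are at most $\epsilon$. These states obey the gap promise with thresholds $2\epsilon$. So a protocol for either problem distinguishes $\rho_0$ from each $\rho_i$ with advantage at least $1/3$.

\subsection{Hiding the signal at one site}

Purify $\rho_0$ by a maximally entangled state. Applying
\[T_i=(I+\beta M_i^{\mathsf T})^{1/2}\]
to the reference system gives a purification of $\rho_i$. On a subspace of small dimension, most of the $T_i$ are close to isometries in the following sense.

\begin{lemma}\label{lem-hide}
Let $\mathcal W$ be an infinite-dimensional Hilbert space, and let $\mathcal V\subseteq\mathbb C^d\otimes\mathcal W$ have dimension at most $D$. There are isometries $W_i:\mathcal V\to\mathbb C^d\otimes\mathcal W$ such that, as operators on $\mathcal V$,
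\[\sum_{i=1}^m(W_i-T_i)^\dagger(W_i-T_i)\le25\beta^2I.\]
Here $T_i$ acts on the first factor and is restricted to $\mathcal V$.
\end{lemma}

\begin{proof}
Let $N_i$ be the compression of $M_i^{\mathsf T}\otimes I$ to $\mathcal V$. We claim that the unital linear map $\mathsf s_i\mapsto N_i$ is completely positive. Its values are matrices of size at most $D$, so it suffices to check $D$-positivity \cite[Theorem 6.1]{Pau02}.

Suppose that $X_0\otimes I+\sum_iX_i\otimes\mathsf s_i\ge0$, with $D\times D$ coefficients. The coefficients are Hermitian, and $X_0\ge0$. After a small perturbation and conjugation by $X_0^{-1/2}$, we may assume that $X_0=I$. Compressing to the vacuum and one-particle spaces shows that $\sum_iX_i^2\le I$. Then \eqref{eq-free} gives $I+\sum_iX_i\otimes N_i\ge0$, which proves the claim.

By Arveson's extension theorem and Stinespring's theorem \cite{Pau02}, there are an isometry $V$ from $\mathcal V$ into a Hilbert space, and operators $L_i$ on that space, such that
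\[L_i^\dagger L_j=\delta_{ij}I,\qquad N_i=V^\dagger(L_i+L_i^\dagger)V.\]
The projectors $P_i=L_iL_i^\dagger$ satisfy $\sum_iP_i\le I$.

Choose $\varphi\in[0,\pi/4]$ with $\sin\varphi\cos\varphi=\beta$, so that $\varphi\le\pi\beta/2$. Put $C_i=\cos\varphi\,I+\sin\varphi\,L_i$. Then
\begin{equation}\label{eq-gram}
(C_iV)^\dagger(C_iV)=I+\beta N_i=T_i^\dagger T_i\qquad\text{on }\mathcal V.
\end{equation}
Let $B_i=L_i(I-P_i)$. This is a partial isometry with $B_i^2=0$. The unitary $O_i=\exp(\varphi(B_i-B_i^\dagger))$ agrees with $C_i$ on the kernel of $P_i$. Also $\norm{O_i-C_i}\le3\varphi\le5\beta$. Hence
\[(O_i-C_i)^\dagger(O_i-C_i)\le25\beta^2P_i.\]
By \eqref{eq-gram}, the map $C_iV\xi\mapsto T_i\xi$ is an isometry. Extend it to an isometry $J_i$ on the finite-dimensional span of the ranges of $C_iV$ and $O_iV$. Take $W_i=J_iO_iV$, and sum the last inequality over $i$.
\end{proof}

\subsection{The hybrid argument}

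\begin{proof}[Proof of Theorem \ref{thm-lower}]
Purify the protocol. Each site holds its copy, its reference system, its workspace, and the environments of its instruments. It also holds a copy of the classical transcript up to the end of its latest visit. We may enlarge the workspace to be infinite-dimensional. The $t$th visit is then an isometry $U_t$ on one site, the probe and the transcript. It does not act on the reference system. Let $\psi_t$ be the global state after $t$ visits on input $\rho_0$.

Fix a site and a value of its stored transcript. Each visit so far has acted on the site through $4^s$ operators, indexed by the incoming and outgoing basis states of the probe. So the corresponding part of the site's reduced state is supported on a space of dimension at most $D$. Different transcripts lie in orthogonal sectors, and each sector is preserved by $T_i$.

Apply Lemma \ref{lem-hide} in each sector. For site $j$ this gives isometries $W_i^{j,t}$, which change with $t$ only when site $j$ is visited. By Cauchy--Schwarz,
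\begin{equation}\label{eq-local}
\frac1m\sum_i\norm{(W_i^{j,t}-T_i^j)\psi_t}\le\frac{5\beta}{\sqrt m},
\end{equation}
where $T_i^j$ acts on the reference system of site $j$. Before the first visit the support is one-dimensional, and $T_i^j$ is an isometry on it. There we choose $W_i^{j,t}=T_i^j$.

Put $\phi_{i,t}=\bigl(\bigotimes_jW_i^{j,t}\bigr)\psi_t$. Then $\phi_{i,0}$ is the initial state on input $\rho_i$. Suppose that visit $t$ is to site $j$. The isometries at the other sites commute with $U_t$, and so does $T_i^j$. Therefore
\[\norm{U_t\phi_{i,t-1}-\phi_{i,t}}\le\norm{(W_i^{j,t-1}-T_i^j)\psi_{t-1}}+\norm{(W_i^{j,t}-T_i^j)\psi_t}.\]
Sum over the $np$ visits and use \eqref{eq-local}. For some $i$, the final state on input $\rho_i$ is within $10\beta np/\sqrt m$ of $\phi_{i,np}$.

The state $\phi_{i,np}$ differs from $\psi_{np}$ only by isometries at the sites. So its transcript has the same distribution as on input $\rho_0$. An advantage of $1/3$ therefore requires $10\beta np/\sqrt m\ge1/3$, which is the stated bound.
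\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bounds follow from Theorem \ref{thm-lower}. For the upper bounds, fix a small $\eta>0$. If $p\le m^{3\eta}$, use the one-pass algorithm of \cite{Sin25}. Otherwise, apply Theorem \ref{thm-upper} with $n=\lceil m^{1/2+2\eta}/p\rceil$. For the gapped problem this takes $O(m^{-\eta}p)$ passes. The same holds for the general problem when $p\le m^{1/4}$, since then $m/n^3\le\sqrt m/n$. For $m^{1/4}\le p\le m$, take $n=\lceil m^{2\eta}(m/p)^{1/3}\rceil$ instead. Since $\eta$ is arbitrary, the corollary follows.
\end{proof}

\end{document}
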